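# Multicalibrated Simulators for Computational Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine on which data domains indistinguishability-based computational differential privacy (IND-CDP) implies its simulation-based counterpart (SIM-CDP), a question left open by Mironov, Pandey, Reingold and Vadhan (2009). For datasets of $n$ rows from a universe $U$, the implication holds if and only if $n=1$ or $|U|^n$ is polynomial in the security parameter. Neither direction uses a computational assumption. In particular, the definitions agree for local randomizers on exponentially large universes, and differ once there are two rows. Our simulators adapt a technique from fair classification: replace a Bayes optimal regression function by a surrogate that is accurate on its own threshold sets, and then optimize pointwise. We also show, unconditionally, that simulation can fail even if the simulator is allowed any constant privacy parameter. The earlier negative answer relied on differing-inputs obfuscation and keyless hash functions.

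## 1 Introduction

There are two standard ways to define differential privacy against a computationally bounded observer. IND-CDP asks that no efficient test distinguish neighboring datasets better than differential privacy would allow. SIM-CDP asks that the mechanism be indistinguishable from one that really is differentially private. The second definition implies the first. It is also more convenient, because it lets us transfer information-theoretic results to the computational setting.

Mironov et al. (2009) asked whether the converse holds. They proved that it does for one pair of neighbors at a time: the two output distributions of an IND-CDP mechanism have indistinguishable *models* that satisfy the privacy constraint. But each dataset belongs to many neighboring pairs, and may receive a different model in each. A simulator needs one model per dataset that satisfies all of these overlapping constraints. We identify exactly when such models are guaranteed to exist.

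### 1.1 Our Results in Context

The missing statement is a dense model theorem for many pairs of distributions; see also Vadhan (2017, Open Problem 10.8). Ghazi et al. (2023) refuted it for datasets of polynomially many bits. They assumed differing-inputs obfuscation for public-coin samplers, collision-resistant keyless hash functions, and non-interactive witness indistinguishable proofs. We give an unconditional answer for every choice of universe and number of rows.

**Theorem 1.** *Fix $\epsilon>0$, and let $U$ and $n$ depend on the security parameter $\kappa$. The following are equivalent.*

1. *Every $\epsilon$-IND-CDP mechanism on $U^n$ is $\epsilon$-SIM-CDP.*
2. *There is a polynomial $p$ such that, for every $\kappa$, either $n=1$ or $|U|^n\le p(\kappa)$.*

Our simulators satisfy pure differential privacy, while our counterexamples also exclude simulators with negligible additive slack. So the theorem does not rest on the known gap between pure and approximate privacy (De, 2012).

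**One Regression Function for Overlapping Constraints.** Globus-Harris et al. (2022) study classification under false positive constraints on intersecting groups. They observe that the Lagrangian is optimized pointwise by a threshold rule. They then show that the true regression function can be replaced by a surrogate that is calibrated against a comparison class and against its own threshold rules. Privacy constraints also restrict the error rates of tests, and we apply their idea to the problem of predicting the dataset from the mechanism's output. A single surrogate gives models for $N$ distributions at cost polynomial in $N$, for all pairs and all privacy levels at once (Theorem 2).

**The Local Model.** With one row, every two datasets are neighbors. Simulation then becomes a constrained classification problem with a sparse dual, and the cost does not depend on $|U|$ at all (Theorem 3).

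**Separations.** On every remaining domain we construct an IND-CDP mechanism with no simulator (Theorem 4). On two rows it can be made efficient under the decisional Diffie–Hellman (DDH) assumption with polynomial security (Corollary 2). On polynomially many bits, simulation fails unconditionally even when the simulator's privacy parameter is any prescribed $o(\log\kappa)$ (Theorem 5).

### 1.2 Additional Related Work

Computational privacy originates with Beimel et al. (2008) and Mironov et al. (2009). The pairwise theorem builds on the dense model theorem of Reingold et al. (2008). Meisingseth and Rechberger (2025) study the pairwise question with non-negligible slack. Groce et al. (2011) and Bun et al. (2016) convert computational privacy into statistical privacy for tasks with low-dimensional *outputs*. Our positive results restrict the *inputs* instead.

Multicalibration is due to Hébert-Johnson et al. (2018) and strengthens the regularity lemma of Trevisan et al. (2009). Casacuberta et al. (2024), Marcussen et al. (2025) and Dwork and Tankala (2025) use it and its variants to build models of two distributions. Hu and Vadhan (2025) prove a many-label regularity lemma whose tests can read the predictor. Our Lemma 1 is essentially a special case of theirs, and we include its short proof for completeness.

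Our counterexamples share an idea with Ghazi et al. (2023): a test can have advice about only polynomially many datasets, and must choose them before seeing the output. They enforce this with keyless hashing and obfuscation. We use random functions and explicit combinatorial constructions.

### 1.3 Limitations

Our tests are non-uniform, and our simulators need not be efficient. The unconditional counterexamples are inefficient mechanisms, which the definitions permit. In particular, Theorem 5 does not subsume the separation of Ghazi et al. for efficient mechanisms and tasks. Theorem 1 concerns simulation with the same $\epsilon$. We do not classify the domains on which a constant-factor loss in $\epsilon$ suffices.

## 2 Preliminaries

A dataset is an element of $U^n$, where $|U|\ge2$ and $n\ge1$. Two datasets are *neighbors* if they differ in one row. A *mechanism* $P$ assigns to each $\kappa$ and each dataset $D$ a distribution $P_D$ on a range $\mathcal X$. The range is an efficiently recognizable set of strings of length polynomial in $\kappa$. We fix a constant $\epsilon>0$ and write $\lambda=e^\epsilon$. Implicit constants may depend on $\epsilon$.

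A *test* is a Boolean circuit, identified with the set it accepts. Constants and negations are free. For a measure $P$ and a function $T$, write $P(T)=\sum_xP(x)T(x)$. Define
$$d_s(P,Q)=\max_T|P(T)-Q(T)|,\qquad \Delta^\beta_s(P,Q)=\max_T\big(P(T)-\beta Q(T)\big),$$
where $T$ ranges over tests of size at most $s$. With no size bound, $\Delta^\beta_\infty(P,Q)=\sum_x(P(x)-\beta Q(x))_+$.

**Definition 1** (Dwork et al., 2006). A mechanism $Q$ is $(\epsilon,\delta)$-*DP* if $\Delta^{e^\epsilon}_\infty(Q_D,Q_{D'})\le\delta$ for all neighbors $D,D'$. It is $\epsilon$-*DP* if $\delta=0$.

**Definition 2** (Mironov et al., 2009). A mechanism $P$ is

- $\epsilon$-*IND-CDP* if, for every polynomial $s$, the maximum of $\Delta^\lambda_{s(\kappa)}(P_D,P_{D'})$ over neighbors is negligible;
- $\epsilon$-*SIM-CDP* if some $\epsilon$-DP mechanism $Q$ *simulates* it, meaning that $\max_Dd_{s(\kappa)}(P_D,Q_D)$ is negligible for every polynomial $s$.

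We may take $Q$ to have the same range as $P$, by mapping other outputs to a fixed element.

Given distributions $P_1,\dots,P_N$, let $\mu$ be their average. Draw $i$ uniformly and then $x\sim P_i$. The Bayes optimal regression function for predicting $i$ from $x$ is
$$f^*_i(x)=\frac{P_i(x)}{N\mu(x)}.$$

**Definition 3** (Joint Multicalibration). The *threshold tests* of $\hat f:\mathcal X\to[0,1]^N$ are
$$T_{j,k,\beta}=\mathbb 1[\hat f_j>\beta\hat f_k],\qquad j,k\in[N],\ \beta\ge1.$$
We call $\hat f$ $(s,\alpha)$-*jointly multicalibrated* if $|\mathbb E_\mu[(\hat f_i-f_i^*)T]|\le\alpha$ for every $i$ and every $T$ that either has size at most $s$ or is a threshold test of $\hat f$.

**Remark.** Unlike Globus-Harris et al., we do not also condition on the level sets of $\hat f$. There could be exponentially many in $N$, and we do not need them.

## 3 The Structure of a Private Simulator

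### 3.1 Post-Processing a Multicalibrated Regression Function

The worst violation of a privacy constraint is found pointwise, by thresholding a ratio of two coordinates of $f^*$. IND-CDP says nothing about this test, since $f^*$ may be hard to compute. We therefore pass to a surrogate whose threshold tests are small.

**Lemma 1.** *Let $1/\alpha$ be a power of two. There is an $(s,\alpha)$-jointly multicalibrated $\hat f$ whose threshold tests all have size $\mathrm{poly}(s,1/\alpha)$.*

The proof is in Appendix B.

**Theorem 2.** *For all $P_1,\dots,P_N$, all $s$ and all $\gamma\in(0,1)$, there are distributions $\tilde P_1,\dots,\tilde P_N$ and a bound $S=\mathrm{poly}(s,N,1/\gamma)$ such that, for all $i,j$ and $\beta\ge1$,*
$$d_s(P_i,\tilde P_i)\le\gamma,\qquad \Delta^\beta_\infty(\tilde P_i,\tilde P_j)\le\Delta^\beta_S(P_i,P_j)+(1+\beta)\gamma .$$

*Proof.* Apply Lemma 1 with $\gamma/(4N)<\alpha\le\gamma/(2N)$, and let $S$ bound the size of the threshold tests. The measure $\hat P_i=N\mu\hat f_i$ satisfies $d_s(P_i,\hat P_i)\le N\alpha$. For $T=T_{i,j,\beta}$,
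$$\begin{aligned}
\Delta^\beta_\infty(\hat P_i,\hat P_j)&=\hat P_i(T)-\beta\hat P_j(T)\\
&\le P_i(T)-\beta P_j(T)+(1+\beta)N\alpha\\
&\le\Delta^\beta_S(P_i,P_j)+(1+\beta)N\alpha .
\end{aligned}$$
These steps use pointwise optimality, joint multicalibration, and the size of $T$, in that order. The constant test shows that the mass of $\hat P_i$ is within $N\alpha$ of one. Normalizing it gives $\tilde P_i$, at $\ell_1$ distance at most $N\alpha$. ∎

Adding a common measure to all the models removes the remaining slack.

**Corollary 1.** *In Theorem 2, suppose that $\Delta^\lambda_S(P_i,P_j)\le\delta$ for all $(i,j)$ in a set $E$. Then there are distributions $Q_i$ with $Q_i\le\lambda Q_j$ for all $(i,j)\in E$, and*
$$d_s(P_i,Q_i)\le\gamma+\frac{N^2(\delta+(1+\lambda)\gamma)}{\lambda-1}.$$

*Proof.* Let $e=\frac1{\lambda-1}\sum_{(i,j)\in E}(\tilde P_i-\lambda\tilde P_j)_+$. Its mass $|e|$ is at most the fraction in the statement. For $(i,j)\in E$,
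$$\tilde P_i+e\le\lambda\tilde P_j+(\lambda-1)e+e=\lambda(\tilde P_j+e).$$
Take $Q_i=(\tilde P_i+e)/(1+|e|)$, which is within total variation distance $|e|$ of $\tilde P_i$. ∎

### 3.2 One Row from an Arbitrary Universe

**Theorem 3.** *For all $s$ and $\gamma\in(0,1)$ there are $S=\mathrm{poly}(s,1/\gamma)$ and $\delta=1/\mathrm{poly}(1/\gamma)$ with the following property. Let $\{P_u\}_{u\in U}$ be any finite family with $\Delta^\lambda_S(P_u,P_v)\le\delta$ for all $u,v$. Then there are distributions $Q_u$ with $d_s(P_u,Q_u)\le\gamma$ and $Q_u\le\lambda Q_v$ for all $u,v$.*

We will place every model between a common measure $\nu$ and its multiple $\lambda\nu$. The main step is to find $\nu$.

**Lemma 2.** *For all $s'$ and $\alpha\in(0,1)$ there are $S=\mathrm{poly}(s',1/\alpha)$ and $\delta=\Omega(\alpha^3)$ such that, if $\Delta^\lambda_S(P_u,P_v)\le\delta$ for all $u,v$, then some nonnegative measure $\nu$ of mass at most one satisfies*
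$$P_u(A)/\lambda-\alpha\ \le\ \nu(A)\ \le\ P_u(A)+\alpha$$
*for every $u$ and every test $A$ of size at most $s'$.*

We look for $\nu$ of the form $\phi P_0$, where $P_0$ belongs to the family and $\phi:\mathcal X\to[0,1]$ is a randomized classifier. The tests $A$ act as intersecting groups on which $\phi$ is constrained. If there is no solution, gradient descent finds a few constraints that certify this. Their Lagrangian is minimized by a threshold rule, and its minimum can be bounded using efficient pairwise tests. Appendix A.1 proves the lemma and the theorem.

## 4 Mechanisms Without Simulators

### 4.1 Two or More Rows

Our counterexamples have a dual certificate that involves superpolynomially many datasets. Each dataset's part of the certificate is easy to test, but no small circuit can follow the connections between the parts.

**Definition 4** (Hidden Sign). Let $\ell$ be polynomially bounded, and let $C$ be an efficiently recognizable set of polynomial-length strings. A function $B:\{0,1\}^\ell\times C\to\{\pm1\}$ is a *hidden sign* of length $\ell$ if:

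1. for each $z$, the function $B(z,\cdot)$ has mean zero and is computed by a circuit of fixed polynomial size;
2. for uniform $(z,c)$ and every polynomial-size test $T$, $|\mathbb E[T(z,c)B(z,c)]|$ is negligible.

**Lemma 3.** *Hidden signs exist for every polynomially bounded $\ell=\omega(\log\kappa)$.*

**Theorem 4.** *Let $B$ be a hidden sign of length $\ell\ge2$. Suppose $n\ge2$ and $|U|^n\ge2^{12\ell}$. There are an $\epsilon$-IND-CDP mechanism $P$ on $U^n$ and a polynomial $s$ such that, for all $\xi,\delta\ge0$, every $(\epsilon+\xi,\delta)$-DP mechanism $Q$ satisfies*
$$\xi+\delta+\max_Dd_s(P_D,Q_D)=\Omega(1/\ell^2).$$

**Corollary 2.** *Assume DDH holds against polynomial-size circuits in the quadratic residues modulo a sequence of $\kappa$-bit safe primes. Then some two-row mechanism, computed by polynomial-size randomized circuits, is $\epsilon$-IND-CDP and has no $(\epsilon,\delta)$-DP simulator with negligible $\delta$.*

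The idea is as follows. Part of the output selects disjoint routes through the datasets, and uses the whole privacy budget on each step of each route. A private simulator must then give the rest of the output the same conditional law all along a route. Our mechanism instead reverses a signal halfway along. The endpoints can read the signal. In the middle, reading it would require evaluating $B$ at a random $z$. The proofs are in Appendix A.2.

*Proof of Theorem 1.* Suppose condition 2 holds, and fix $c$. For all large $\kappa$, there is an $\epsilon$-DP mechanism with $\max_Dd_{\kappa^c}(P_D,Q_D)\le\kappa^{-c}$. This follows from Theorem 3 when $n=1$, and otherwise from Corollary 1 with a small enough inverse polynomial $\gamma$. For each $\kappa$, use the mechanism for the largest integer $c\le\kappa$ for which one exists. This $c$ tends to infinity, so we obtain a simulator.

Suppose condition 2 fails. Then $n\ge2$ and $\log|U|^n=\omega(\log\kappa)$ along an infinite sequence of $\kappa$. Along that sequence apply Lemma 3 and Theorem 4 with
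$$\ell=\big\lfloor\min\{\tfrac1{12}\log_2|U|^n,\ \log^2\kappa\}\big\rfloor .$$
Use a constant mechanism for the other $\kappa$. ∎

### 4.2 Allowing a Larger Privacy Parameter

When $n$ is constant, an $\epsilon$-IND-CDP mechanism satisfies the $n\epsilon$ constraint on all pairs of datasets. Theorem 3 then makes it $n\epsilon$-SIM-CDP. With many rows, no constant suffices.

**Theorem 5.** *For every $\epsilon>0$ and $K(\kappa)=o(\log\kappa)$, there is an $\epsilon$-IND-CDP mechanism on $\{0,1\}^n$, with $n\le\kappa^2$, that has no $(K,\kappa^{-3})$-DP simulator.*

Here a short route reverses many weak signals together, while a step in any other direction changes only a few. The proof is in Appendix A.3.

## A Expanded Proofs

### A.1 Proofs from Section 3.2

**Proof of Lemma 2.** Fix $u_0\in U$ and write $P_0=P_{u_0}$. Inner products and norms are in $L^2(P_0)$. Set $R=\lceil4/\alpha^2\rceil$ and $\delta=\alpha/(2R+2)$. Suppose that no measure $\phi P_0$ with $\phi:\mathcal X\to[0,1]$ satisfies the conclusion.

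*A sparse dual certificate.* We run projected gradient descent (Zinkevich, 2003) from $\phi_1=0$. In round $t=1,\dots,R$, choose a constraint $(u_t,A_t)$ violated by $\phi_tP_0$.

- If the upper bound fails, put $t$ in $I^+$ and set $g_t=\mathbb 1_{A_t}$, $c_t=P_{u_t}(A_t)$.
- Otherwise put $t$ in $I^-$ and set $g_t=-\mathbb 1_{A_t}$, $c_t=-P_{u_t}(A_t)/\lambda$.

In both cases $\langle\phi_t,g_t\rangle-c_t>\alpha$. Let $\phi_{t+1}$ be $\phi_t-\alpha g_t/2$, clipped to $[0,1]$. For every $\phi:\mathcal X\to[0,1]$,
$$\|\phi_{t+1}-\phi\|^2\le\|\phi_t-\phi\|^2-\alpha\langle\phi_t-\phi,g_t\rangle+\alpha^2/4 .$$
Summing gives $\sum_t\langle\phi_t-\phi,g_t\rangle\le1/\alpha+R\alpha/4\le R\alpha/2$. Hence the Lagrangian $\sum_t(\langle\phi,g_t\rangle-c_t)$ exceeds $R\alpha/2$ for every $\phi$.

Let $a^\pm(x)$ count the $t\in I^\pm$ with $x\in A_t$. Evaluating the Lagrangian at its minimizer $\phi=\mathbb 1[a^->a^+]$ gives
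$$\frac1\lambda\sum_{t\in I^-}P_{u_t}(A_t)-\sum_{t\in I^+}P_{u_t}(A_t)-P_0\big((a^--a^+)_+\big)>\frac{R\alpha}2. \tag{1}$$

*Pairwise tests.* At each $x$, match the $j$th index $t\in I^-$ with $x\in A_t$ to the $j$th such index in $I^+$. If there is none, match it to $0$. Let $W_{t,t'}$ be the set of $x$ at which $t\in I^-$ is matched to $t'\in I^+\cup\{0\}$. These tests have size at most $S=Rs'+\mathrm{poly}(R)$. For fixed $t$ they partition $A_t$, so
$$\frac1\lambda P_{u_t}(A_t)\le\sum_{t'}P_{u_{t'}}(W_{t,t'})+(R+1)\delta .$$
For $t'\in I^+$ we have $\sum_t\mathbb 1_{W_{t,t'}}\le\mathbb 1_{A_{t'}}$. Also $\sum_t\mathbb 1_{W_{t,0}}=(a^--a^+)_+$. Summing over $t\in I^-$ therefore bounds the left side of (1) by $R(R+1)\delta=R\alpha/2$, a contradiction. ∎

**Proof of Theorem 3.** Given $\nu$, we follow the minimax and thresholding argument of Reingold et al. (2008). Set $\alpha=\gamma/(4\lambda)$ and $k=\lceil(1+\lambda)^2/\gamma^2\rceil$. Let $s'=\mathrm{poly}(s,k)$ suffice to threshold an average of $k$ tests of size $s$, and take $\nu$ from Lemma 2.

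The constant test shows that $\nu$ has mass at least $1/\lambda-\alpha$. Add mass at most $\alpha$, if needed, so that its mass lies in $[1/\lambda,1]$. For all $u$ and all tests $A$ of size at most $s'$, we now have
$$P_u(A)\le\lambda\nu(A)+\lambda\alpha,\qquad\nu(A)\le P_u(A)+2\alpha. \tag{2}$$
The set $\mathcal Q$ of distributions $Q$ with $\nu\le Q\le\lambda\nu$ is nonempty, convex and compact. Any two members are within a factor $\lambda$ pointwise. It remains to find, for each $u$, a member with $d_s(P_u,Q)\le\gamma$.

Suppose there is none. Tests are closed under complement, so the minimax theorem gives a mixture $\bar T$ of size-$s$ tests with $P_u(\bar T)>Q(\bar T)+\gamma$ for all $Q\in\mathcal Q$. Let $T$ average $k$ independent draws from the mixture. Then $\mathbb E|T(x)-\bar T(x)|\le1/(2\sqrt k)$ for each $x$. Hence some draw satisfies $(P_u+\lambda\nu)(|T-\bar T|)\le\gamma/2$, and so
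$$P_u(T)>Q(T)+\gamma/2\qquad\text{for all }Q\in\mathcal Q. \tag{3}$$

Construct $Q\in\mathcal Q$ by starting from $\nu$ and raising points to $\lambda\nu$ in decreasing order of $T$, until the mass is one. For each set $A=\{T>v\}$, either $Q=\lambda\nu$ on $A$, or $Q=\nu$ off $A$. Apply (2) to $A$ in the first case and to its complement in the second. Either way, $P_u(A)\le Q(A)+2\lambda\alpha$. Integrating over $v\in[0,1]$ contradicts (3). ∎

### A.2 Proofs from Section 4.1

**Proof of Lemma 3.** Let $C=\{\pm1\}$ and $B(z,c)=b(z)c$ for a uniformly random $b:\{0,1\}^\ell\to\{\pm1\}$. Property 1 is immediate. By Hoeffding's inequality, a fixed test has $|\mathbb E[TB]|>2^{-\ell/4}$ with probability at most $2\exp(-2^{\ell/2}/2)$. There are $\exp(O(\ell2^{\ell/4}))$ tests of size at most $2^{\ell/4}$. For large $\ell$, some $b$ therefore works for all of them. ∎

**Proof of Theorem 4.**

*The network.* The vertices are the pairs $(t,w)$, with *layer* $t\in\{0,\dots,2\ell\}$ and $w\in\{0,1\}^\ell$. For $y\in\{0,1\}^\ell$, let $y^{[t]}$ keep the first $\min(t,2\ell-t)$ bits of $y$ and set the rest to zero. The *route* with origin $z$ visits
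$$(t,\ z\oplus y^{[t]}),\qquad t=0,\dots,2\ell .$$
It runs from $(0,z)$ through $(\ell,z\oplus y)$ to $(2\ell,z)$. For each $y$, the routes partition the vertices.

A *link* is a pair of vertices that are consecutive on a route for some $y$. It is *open* under those $y$. There are $4\ell2^\ell$ links, and whether a given link is open depends on one bit of $y$.

*The embedding.* Call one element of $U$ *blank*. The *weight* of a word is its number of non-blank entries. Let $h=\min(\lfloor n/2\rfloor,4\ell)$, so that $|U|^h\ge2^{4\ell}$. For some $r\in\{1,\dots,h\}$, the number of words of weight $r$ in $U^h$ is at least
$$(2^{4\ell}-1)/(4\ell)\ge(2\ell+1)2^\ell .$$
Assign distinct words of weight $r$ to the vertices.

Use $2h$ rows as two registers of length $h$, and ignore the other rows. Even layers use the left register and odd layers the right. A dataset *holds* a vertex if the appropriate register equals that vertex's word.

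Call $D$ *active* under $y$ if both registers have weight at most $r$, and $D$ holds either exactly one vertex or the two ends of an open link. The vertices held by an active dataset lie on one route. Denote its origin by $z_D(y)$.

*The mechanism.* Let $a_D=1$ if the total weight of the registers is even, and $a_D=-1$ otherwise. Let $\omega_D=1$ if $D$ holds a vertex in a layer below $\ell$, and $\omega_D=-1$ otherwise. Set
$$\theta=\frac{\lambda-1}{\lambda+1},\qquad\eta=\frac\theta3 .$$
The output is $(y,\tau,c)\in\{0,1\}^\ell\times\{\pm1\}\times C$. Its density relative to the uniform distribution is
$$p_D(y,\tau,c)=\begin{cases}(1+\theta a_D\tau)\,\big(1+\eta\,\omega_DB(z_D(y),c)\big)&\text{if $D$ is active under $y$,}\\ 1&\text{otherwise.}\end{cases}$$
This is a probability density because $\tau$ and $B(z,\cdot)$ have mean zero.

*Privacy.* Fix neighbors $D,D'$ and a value of $y$. Unless both are active with opposite parities, the ratio of their densities is at most
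$$\frac1{1-\theta}\cdot\frac{1+\eta}{1-\eta}\le\frac{1+\theta}{1-\theta}=\lambda .$$

If both are active with opposite parities, then one of them, say $D'$, is obtained by filling a blank of the other. The changed register has weight less than $r$ in $D$. So $D$ holds exactly one vertex, $D'$ also holds it, and $z_D(y)=z_{D'}(y)$. If $\omega_D=\omega_{D'}$, the second factors cancel and the ratio is $\lambda^{\pm1}$. Otherwise $D'$ holds a link between layers $\ell-1$ and $\ell$, and the common vertex is in layer $\ell$.

Thus the privacy constraint holds pointwise unless $D$ and $D'$ hold a common vertex $(\ell,w)$. For such a pair, let $P^0_D$ and $P^0_{D'}$ be the distributions with the second factor deleted. These are within a factor $\lambda$ pointwise. For any test $T$, with the expectation over uniform $(y,\tau,c)$,
$$P_D(T)-P^0_D(T)=\eta\,\omega_D\,\mathbb E\big[T\cdot\mathbb 1[D\text{ active}]\,(1+\theta a_D\tau)\,B(w\oplus y,c)\big].$$
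Fix $\tau$ and substitute $z=w\oplus y$. Activity depends on at most one bit of $y$, so property 2 makes this difference negligible for polynomial-size $T$, uniformly in $D$. The same holds for $D'$. Hence $P$ is $\epsilon$-IND-CDP.

*No simulator.* An $(\epsilon+\xi,\delta)$-DP mechanism is $(\epsilon,\delta+\xi)$-DP, since $e^{-\xi}\ge1-\xi$. So assume $\xi=0$. Let $\gamma=\max_Dd_s(P_D,Q_D)$, where the polynomial $s$ is large enough for the tests below. Define
$$\rho_D(y,c)=\frac{Q_D(y,1,c)}{1+\theta a_D}.$$

For a vertex $v$, let $D_v$ hold $v$ and be blank elsewhere. For each link $e=(v,v')$, fix a walk of $2r\le8\ell$ steps from $D_v$ to $D_{v'}$: write the word of $v'$ one entry at a time, and then erase the word of $v$. Parities alternate along the walk. Every dataset on it is active whenever $e$ is open.

Consider a step between $D$ and $D'$, named so that $a_D=1$. Let $A$ be the event that $e$ is open and $\tau=1$. Then $P_D(A)=\lambda P_{D'}(A)$, so
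$$|(Q_D-\lambda Q_{D'})(A)|\le(1+\lambda)\gamma .$$
The positive part of $Q_D-\lambda Q_{D'}$ has mass at most $\delta$. At $\tau=1$, this signed measure equals $(1+\theta)(\rho_D-\rho_{D'})$. Therefore
$$\sum_{y:\ e\text{ open}}\ \sum_c|\rho_D(y,c)-\rho_{D'}(y,c)|\le2\delta+(1+\lambda)\gamma .$$
For each $y$, every open link lies on exactly one route. The triangle inequality along the routes gives
$$\sum_z\big\|\rho_{D_{(0,z)}}-\rho_{D_{(2\ell,z)}}\big\|_1\le4\ell2^\ell\cdot8\ell\cdot\big(2\delta+(1+\lambda)\gamma\big). \tag{4}$$

On the other hand, each $D\in\{D_{(0,z)},D_{(2\ell,z)}\}$ is always active with origin $z$. Hence
$$\sum_{y,c}B(z,c)\frac{P_D(y,1,c)}{1+\theta a_D}=\frac{\eta\,\omega_D}2 .$$
For fixed $z$, the function $B(z,c)\mathbb 1[\tau=1]$ is a difference of two polynomial-size tests. Replacing $P$ by $Q$ therefore changes the sum by at most $2\gamma/(1-\theta)=(1+\lambda)\gamma$. The two endpoints have opposite signs $\omega_D$, so every summand in (4) is at least $\eta-2(1+\lambda)\gamma$. We conclude that
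$$\eta\le2(1+\lambda)\gamma+32\ell^2\big(2\delta+(1+\lambda)\gamma\big).\qquad∎$$

**Proof of Corollary 2.** We build a hidden sign from ElGamal encryption. Let $G$ be the group of quadratic residues modulo the safe prime $p$, with generator $g$. Let $\ell=2\kappa$. For $z\in\{0,1\}^\ell$, set $X_z=z^2\bmod p$, or $X_z=1$ if $p$ divides $z$.

For $M\in G$, let $\chi(M)=1$ if $M\le M^{-1}$ as least positive residues, and $\chi(M)=-1$ otherwise. Since $|G|$ is odd, $\mathbb E\chi=1/|G|$. On $C=G^2\times\{\pm1\}$ define
$$B\big(z,(c_1,c_2,\sigma)\big)=\sigma\,\chi\big(c_2/c_1^{\log_gX_z}\big).$$
Property 1 holds with $\log_gX_z$ hardwired.

For property 2, take a DDH challenge $(X,Y,Z)$. Sample a random $z$ with $X_z=X$, by extracting a square root and adding a random multiple of $p$. This $z$ is negligibly close to uniform. Draw $M$ and $\sigma$ uniformly, and compute
$$T\big(z,(Y,ZM,\sigma)\big)\,\sigma\,\chi(M).$$
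On a Diffie–Hellman triple, its mean is negligibly close to $\mathbb E[TB]$. On a uniform triple, $M$ is independent of the input to $T$, so its mean has absolute value at most $1/|G|$. Thus DDH implies property 2.

For uniform $k$ and $M$, the triple $(g^k,X_z^kM,\pm\chi(M))$ is uniform subject to $B(z,\cdot)=\pm1$. So the mechanism of Theorem 4 can be sampled efficiently, up to negligible rounding error. Take $n=2$ and $U=\{0,1\}^{6\ell}$, and encode the vertices directly as non-blank strings. ∎

### A.3 Proof of Theorem 5

*Parameters.* It suffices to treat large $\kappa$. Choose an odd $L=2d+1$ with
$$L\to\infty,\qquad L\le\log\log\kappa,\qquad KL=o(\log\kappa).$$
Let $m=2^{\lceil(\log_2\kappa)/L\rceil}$, and let $\mathbb F$ be the field of size $m^L$. Then $\kappa\le|\mathbb F|\le2^L\kappa$. Identify the elements of $\mathbb F$ with the polynomials of degree less than $L$ over $\mathbb F_m$. Write $v[j]$ for the evaluation of $v$ at $j\in\mathbb F_m$. Distinct elements agree at fewer than $L$ points.

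Choose Vandermonde vectors $w_1,\dots,w_L\in\mathbb F^d$, any $d$ of which are independent. Let
$$\mathcal K=\Big\{u\in\mathbb F^L:\ \sum_tu_tw_t=0\Big\}.$$
If $J\subseteq[L]$ has size $d$ or $d+1$, then both $J$ and its complement index spanning sets. Hence $\sum_{t\in J}u_tw_t$ is uniform on $\mathbb F^d$ when $u$ is uniform on $\mathcal K$.

*The mechanism.* A dataset consists of $n=L|\mathbb F|\le\kappa^2$ bits $D_{t,v}$, for $t\in[L]$ and $v\in\mathbb F$. Draw $u\in\mathcal K$ uniformly, and let $J=\{t:D_{t,u_t}=1\}$. Set $\omega=1$ if $|J|\le d$, and $\omega=-1$ otherwise. For $j\in\mathbb F_m$, let
$$z_j=\sum_t\ \sum_{v\ne u_t:\ v[j]=u_t[j]}D_{t,v}\,v\,w_t .$$
Output $u$ together with independent signs $\sigma_j$ of mean $\eta\,\omega\,b_j(z_j)$. Here $\eta=\tanh(\epsilon/(2L))$, and the tables $b_j:\mathbb F^d\to\{\pm1\}$ will be chosen below.

Let $\bar z_j$ be the same sum with the terms $v=u_t$ included. In characteristic two,
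$$z_j=\bar z_j+\sum_{t\in J}u_tw_t. \tag{5}$$
For fixed $D$ and $j$, the value $\bar z_j$ depends only on $(u_t[j])_{t\le L}$. This tuple has $m^L=|\mathbb F|$ possible values.

*Privacy.* Let $D,D'$ differ at $(t,v)$, and condition on $u$. If $u_t\ne v$, then $\omega$ is unchanged and fewer than $L$ of the $z_j$ change. Each contributes a likelihood ratio of at most $e^{\epsilon/L}$.

If $u_t=v$, no $z_j$ changes. The conditional distributions are then equal, unless $|J|$ moves between $d$ and $d+1$. Let $W$ be the set of $u$ for which this happens. For either dataset, apply (5) and take a union bound over $J$ and $\bar z_j$. For every $j$ and $z$, this gives
$$\Pr[u\in W,\ z_j=z]\le\pi:=2^L|\mathbb F|^{1-d},$$
which is negligible.

Choose the tables independently at random, and fix a test. On the event $u\in W$, replace the signs $\sigma_j$ by uniform signs one at a time. The $j$th replacement changes the acceptance probability by $\sum_zc_zb_j(z)$. The coefficients do not depend on $b_j$, and $|c_z|\le\Pr[u\in W,z_j=z]$. Thus $\sum_zc_z^2\le\pi$. By Hoeffding's inequality, the change exceeds $\pi^{1/4}$ in absolute value with probability at most $2\exp(-\pi^{-1/2}/2)$.

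Since $\pi^{-1/4}$ is superpolynomial, we can take a union bound over all $j$, all $n2^n$ ordered pairs of neighbors, and all tests of size at most $\pi^{-1/4}$. Fix tables for which none of these bad events occurs. On $W$, the contributions of $P_D$ and $P_{D'}$ to any such test differ by at most $2m\pi^{1/4}$. Off $W$, the likelihood ratio is at most $\lambda$. Hence $P$ is $\epsilon$-IND-CDP.

*No simulator.* For $0\le i\le L$, let $T^i_D$ be the event that
$$J=\{1,\dots,i\}\qquad\text{and}\qquad\sum_j\sigma_jb_j(z_j)>0,$$
where $J$ and $z_j$ are computed from $D$ and the output $u$.

If $J$ is empty or equals $[L]$, then (5) gives $z_j=\bar z_j$. In these cases $b_j(z_j)$ can be read from a table with $|\mathbb F|$ entries. So $T^0_D$ and $T^L_D$ have circuits of fixed polynomial size.

Let $D$ be uniform, so that $J$ is a uniform subset of $[L]$. Hoeffding's inequality gives
$$\mathbb E_DP_D(T^0_D)\ge2^{-L}\big(1-e^{-\eta^2m/2}\big),\qquad\mathbb E_DP_D(T^L_D)\le e^{-\eta^2m/2}. \tag{6}$$
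The exponential term is negligible because $m\ge\kappa^{1/\log\log\kappa}$.

Now let $Q$ be $(K,\delta)$-DP, and put $q_i=\mathbb E_DQ_D(T_D^i)$. Let $D^{i,v}$ be $D$ with bit $(i,v)$ flipped. On outputs with $u_i=v$, the events $T^{i-1}_D$ and $T^i_{D^{i,v}}$ coincide. Therefore
$$Q_D\big(T^{i-1}_D\cap\{u_i=v\}\big)\le e^KQ_{D^{i,v}}\big(T^i_{D^{i,v}}\cap\{u_i=v\}\big)+\delta .$$
Averaging over $D$ and summing over $v$ gives $q_{i-1}\le e^Kq_i+|\mathbb F|\delta$. Iterating,
$$q_0\le e^{KL}(q_L+n\delta).$$
Suppose that $Q$ simulates $P$ and $\delta=\kappa^{-3}$. By (6), the left side is at least $2^{-L-1}=\kappa^{-o(1)}$ and the right side is at most $\kappa^{-1+o(1)}$. This is a contradiction. ∎

## B Achieving Joint Multicalibration

**Proof of Lemma 1.** Start with $\hat f=0$. While some pair $(i,T)$ violates Definition 3, let $\sigma$ be the sign of $\mathbb E_\mu[(\hat f_i-f^*_i)T]$. Replace $\hat f_i$ by $\hat f_i-\sigma\alpha T$, clipped to $[0,1]$. All values remain multiples of $\alpha$.

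The potential $\sum_i\mathbb E_\mu(\hat f_i-f_i^*)^2$ starts at most one, because $f^*(x)$ is a probability vector. Each update lowers it by more than $2\alpha^2-\alpha^2$, and clipping cannot raise it. So there are at most $\alpha^{-2}$ updates.

Maintain one circuit computing all coordinates of $\hat f$. A test of size $s$ adds at most $s$ gates. A threshold test depends on two grid values that the circuit has already computed. It therefore adds only a lookup table of size $\mathrm{poly}(1/\alpha)$, whatever the value of $\beta$. The update itself also costs $\mathrm{poly}(1/\alpha)$ gates. Every threshold test of the final function thus has size $O(s/\alpha^2)+\mathrm{poly}(1/\alpha)$. ∎
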